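# Hardness and Approximation of the Mahler Measure Bound in Data-driven Quantized Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Li and You bounded the coarsest data-driven quantization density from below by the largest Mahler measure of an $n\times n$ state matrix consistent with the data. In this paper, we study how well this bound can be computed when the consistent matrices form a nondegenerate matrix ellipsoid. The density bound can be approximated within a factor $n$ in polynomial time, while a factor $n^{1-\epsilon}$ is NP-hard, even for single-input data that are informative for quadratic stabilization. For the Mahler measure itself, on general data, the best polynomial-time factor is $2^{\Theta(n)}$ unless P = NP. Finally, suppose that one single-input gain quadratically stabilizes the ellipsoid dilated by $\sqrt n$. Then a semidefinite program gives the largest Mahler measure within an absolute constant factor.

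## 1. Introduction

The communication needed to stabilize a linear plant is governed by its Mahler measure, the product of the moduli of its unstable eigenvalues. This number determines the coarsest logarithmic quantizer for quadratic stabilization (Elia and Mitter, 2001; Fu and Xie, 2005). Its logarithm is the minimum data rate (Tatikonda and Mitter, 2004).

Noisy data determine only a set of plants, which under a quadratic noise bound is a matrix ellipsoid (van Waarde et al., 2022). Zhao et al. (2022) gave a linear matrix inequality (LMI) for stabilizing this set by quantized feedback. In their Section 5, they bounded the achievable density from below by a max-min problem, which they reduced to maximizing the Mahler measure over the set. They characterized when this maximum is finite, but did not compute it. Its value tells a designer which quantizers will suffice for the true plant if the gain can be tuned later.

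In this paper, we show that no efficient test gives this value unless P = NP, and we determine how close one can get. The hardness may be unexpected, because both the spectral radius and the absolute determinant can be maximized efficiently over a matrix ellipsoid. We prove that these two quantities give essentially the best general approximations. We then show that informative single-input data allow a much better estimate of the Mahler measure, through a Grothendieck-type inequality for geometric means.

### 1.1 Related work

**Quantized control under uncertainty.** Later data-driven designs include Miller et al. (2023) and Li and Yang (2026). The closest work on our quantity is Chesi (2012), which bounds the worst-case Mahler measure over a polytope by LMIs. We know of no earlier hardness result for it over a matrix ellipsoid.

**Complexity in robust control.** For interval and polytopic families, robust stability is already NP-hard (Nemirovskii, 1993; Gurvits and Olshevsky, 2009). A matrix ellipsoid is a single real full block, for which Qiu et al. (1995) solved the robust stability problem, so those reductions do not apply. Recent hardness results for static output feedback (Löfberg, 2026; Ahmadi et al., 2026; Liu, 2026) concern the search for a stabilizing gain. Our first reduction comes with such a gain.

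**Optimization over contractions.** Naor et al. (2014) turned the noncommutative Grothendieck inequality of Pisier and Haagerup into an algorithm for bilinear forms, and Briët et al. (2017) proved tight hardness. We borrow the relaxation and the fourth-moment truncation idea from this line of work. Gaussian rounding for products of linear forms on a sphere appears in Anari et al. (2017) and Yuan and Parrilo (2022). Our passage from second moments to logarithms is in the spirit of Maurey's (1974) extrapolation argument. The use of spectral gaps to separate matrix tuples is familiar from operator spaces (Pisier, 2014).

## 2. Problem formulation

Consider the system
$$x(k+1)=Ax(k)+Bu(k)+w(k),$$
where $A\in\mathbb R^{n\times n}$ is unknown, $B\in\mathbb R^n$ is known, and $n\ge2$. The input is a logarithmically quantized linear feedback. The density $\rho\in(0,1)$ is the ratio of consecutive quantization levels. Define the Mahler measure
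$$M(A)=\prod_i\max\{1,|\lambda_i(A)|\}.$$
For a stabilizable pair, the infimum of the densities that permit quadratic stabilization is $(M(A)-1)/(M(A)+1)$ (Elia and Mitter, 2001).

A trajectory of length $T$ gives state, input and noise matrices with $X_+=AX_-+BU+W$. We work throughout under the noise model, Slater condition and rank condition of Zhao et al. (2022).

**Assumption 1.** All problem data are rational and $\operatorname{rank}X_-=n$. The noise obeys
$$\Phi_{11}+\Phi_{12}W^\top+W\Phi_{12}^\top+W\Phi_{22}W^\top\ge0,\qquad \Phi_{22}<0,$$
and the inequality is strict at $W=X_+-BU-AX_-$ for some $A$.

The case $\Phi_{12}=0$, $\Phi_{22}=-I$ is called an *energy bound*. By completing the square, the set of consistent matrices is
$$\Sigma=\{A:(A-A_c)D(A-A_c)^\top\le Q\}=\{A_c+L\Delta R:\|\Delta\|\le1\}.\tag{1}$$
Here $A_c$, $Q>0$ and $D>0$ are rational, and $L,R$ are any real matrices with $LL^\top=Q$ and $R^\top R=D^{-1}$. We take $L=Q^{1/2}$ and $R=D^{-1/2}$ unless stated otherwise. A real matrix of spectral norm at most one is called a *contraction*.

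Every rational triple $(A_c,Q,D)$ with $Q,D>0$ occurs. To see this, take $T=n$, $X_-=I$, $U=0$, and the noise bound $(W-W_c)D(W-W_c)^\top\le Q$ with $W_c=X_+-A_c$.

The quantities of interest are
$$M_\Sigma=\max_{A\in\Sigma}M(A),\qquad \rho_\Sigma=\frac{M_\Sigma-1}{M_\Sigma+1}=\tanh\Big(\frac12\ln M_\Sigma\Big).$$
If $M_\Sigma>1$ and all consistent plants are stabilizable, then $M_\Sigma$ is the value of the max-min problem of Zhao et al. To *approximate* a quantity within a factor $F$ means to output $y$ such that the quantity lies in $[y,Fy]$.

**Definition 1.** Let $\Sigma_\zeta$ be the set (1) with $Q$ replaced by $\zeta Q$. The data have *margin* $\zeta\ge1$ if there are $K\in\mathbb R^{1\times n}$ and $P>0$ with $(A+BK)^\top P(A+BK)<P$ for all $A\in\Sigma_\zeta$.

Margin one is informativity for quadratic stabilization. For each $\zeta$, the condition is an LMI whose solution supplies $K$ (van Waarde et al., 2022).

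We write $\int f$ for the mean of $f$ over the unit circle, and $\mathbb G(f)=\exp\int\ln|f|$. Jensen's formula gives
$$M(A)=\mathbb G\big(\det(zI-A)\big).\tag{2}$$
Throughout, $\xi$ is the cosine of a uniformly random angle. For complex $a,b$,
$$\mathbb E\ln|a+b\xi|\ge\ln\big(\max\{|a|,|b|\}/2\big).\tag{3}$$
Indeed, the left side equals $\ln\mathbb G(\frac b2z^2+az+\frac b2)$. By Jensen's formula, $\mathbb G$ of a quadratic is at least the modulus of its leading coefficient, and at least half that of its middle coefficient.

## 3. Approximation threshold for the density bound

In this section, we encode a graph in the noise bound. Each vertex becomes a mode, and a set of modes can be unstable together exactly when the vertices are independent.

Let $n=2m$ and $z_v=(m+\mathrm iv)/(m-\mathrm iv)$ for $v=1,\dots,m$. Let $O$ be the rational block-diagonal matrix whose $v$-th block is the planar rotation by $\arg z_v$. Its eigenvalues $z_v,\bar z_v$ are at least $1/m$ apart. Its orthonormal eigenvectors are $f_v=e_v\otimes(1,-\mathrm i)^\top/\sqrt2$ and their conjugates. We need a standard perturbation estimate.

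**Lemma 1.** Let $\|E\|\le\eta\le1/(4m)$, and let $(z,f)$ be one of these eigenpairs. Then $O+E$ has exactly one eigenvalue $\lambda$ with $|\lambda-z|\le\eta$. It has an eigenvector $f+y$ with $\|y\|\le2m\eta$, and
$$\big|\ln|\lambda|-\operatorname{Re}(\bar zf^*Ef)\big|\le3m\eta^2.$$

*Proof.* The discs of radius $\eta$ about the eigenvalues of $O$ are disjoint. The first claim follows from the Bauer–Fike theorem and continuity.

Write an eigenvector as $af+y$ with $y\perp f$. Projecting the eigenvalue equation onto $f^\perp$ gives $(1/m-\eta)\|y\|\le\eta(|a|+\|y\|)$. Hence $a\ne0$, and normalizing to $a=1$ gives $\|y\|\le2m\eta$. Projecting onto $f$ gives $|\lambda-z-f^*Ef|\le2m\eta^2$. Finally, apply $|\ln(1+w)-w|\le|w|^2$ to $w=\bar z(\lambda-z)$. ∎

Take a graph with $m$ vertices, adjacency matrix $\mathrm{Adj}$ and independence number $\alpha$. Set
$$\ell=4000m^4,\qquad h=\frac1\ell,\qquad\theta=\frac1{64m^2},\qquad C=\Big(I+\frac{\mathrm{Adj}}{2m}\Big)\otimes I_2,\qquad B=\mathbf 1\otimes\begin{bmatrix}1\\0\end{bmatrix}.$$
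Let the input be zero. Let the state run through $0,e_j,Oe_j,\dots,O^{\ell-1}e_j$ for $j=1,\dots,n$ in turn, and end at $0$. Then
$$X_-X_-^\top=X_+X_+^\top=\ell I,\qquad X_+X_-^\top=(\ell-1)O.$$
With $A_c=(1-h)O$, the residual $W=X_+-AX_-$ therefore satisfies
$$WW^\top=\ell(A-A_c)(A-A_c)^\top+(2-h)I.$$
The energy bound $\Phi_{11}=(2-h)I+h(1+\theta)^2C$ gives
$$\Sigma=\{(1-h)O+h(1+\theta)C^{1/2}\Delta:\|\Delta\|\le1\}.\tag{4}$$
These data satisfy Assumption 1 and can be written down in polynomial time.

**Lemma 2.** These data have margin $n$, and $h\theta\alpha\le\ln M_\Sigma\le3h\theta\alpha$.

*Proof.* Put $l_v=z_vC^{1/2}f_v$. These are unit vectors, each orthogonal to every $\bar l_u$, and
$$|l_u^*l_v|=\mathrm{Adj}_{uv}/(2m)\qquad(u\ne v).$$
For $A$ in (4), let $c_v=\operatorname{Re}(l_v^*\Delta f_v)\le1$. We have $\|A-O\|\le3h$ and $27mh\le\theta/2$. By Lemma 1, the eigenvalues of $A$ are pairs $\lambda_v,\bar\lambda_v$ with
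$$\big|\ln|\lambda_v|-h\big((1+\theta)c_v-1\big)\big|\le h\theta/2.\tag{5}$$

To prove the lower bound, let $\mathcal I$ be a largest independent set. The vectors $l_v,\bar l_v$ with $v\in\mathcal I$ are orthonormal. Hence $\Delta=2\operatorname{Re}\sum_{v\in\mathcal I}l_vf_v^*$ is a contraction, and it has $c_v=1$ on $\mathcal I$. By (5), $2\alpha$ eigenvalues satisfy $\ln|\lambda|\ge h\theta/2$.

To prove the upper bound, take any contraction $\Delta$. If $|\lambda_v|>1$, then (5) gives $c_v>1-2\theta$. Both $\|\Delta f_v-l_v\|^2$ and $\|\Delta^\top l_v-f_v\|^2$ are then at most $2-2c_v<4\theta$. For two distinct such vertices,
$$|l_u^*l_v|=\big|l_u^*(l_v-\Delta f_v)+(\Delta^\top l_u-f_u)^*f_v\big|<4\sqrt\theta=\frac1{2m},$$
so they are not adjacent. Thus at most $2\alpha$ eigenvalues have modulus above one. By (5), each has $\ln|\lambda|\le3h\theta/2$.

To prove the margin, let $\kappa=1/(12m^3)$ and $K=-\kappa B^\top O$. Apply Lemma 1 with $E=BK$ and $\eta=\kappa m$. Since $|B^\top f_v|^2=1/2$, every eigenvalue of $O+BK$ satisfies
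$$\ln|\lambda|\le-\kappa/2+3m^3\kappa^2=-\kappa/4.$$
The eigenvector matrix $S$ is within $2m^2\kappa\sqrt{2m}\le1/3$ of a unitary matrix, so its condition number is at most two. For $A\in\Sigma_n$ we have $\|A-O\|\le3h\sqrt n$. It follows that
$$\|S^{-1}(A+BK)S\|\le1-\kappa/5+6h\sqrt n<1.$$
Hence $\|S^{-1}x\|^2$ is a common quadratic Lyapunov function. ∎

**Theorem 1.** *Under Assumption 1, the following hold.*

*(a) An algebraic number $\rho_0$ with $\rho_0\le\rho_\Sigma\le n\rho_0$ can be computed in polynomial time.*

*(b) For every fixed $\epsilon\in(0,1)$, approximating $\rho_\Sigma$ within $n^{1-\epsilon}$ is NP-hard. This holds even for one trajectory with an energy bound and margin $n$.*

*Proof.* To prove (a), let $r_\Sigma$ be the largest spectral radius in $\Sigma$, and put $\rho_0=\tanh(\frac12\ln\max\{1,r_\Sigma\})$. The inequalities follow from
$$\max\{1,r_\Sigma\}\le M_\Sigma\le\max\{1,r_\Sigma\}^n$$
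and $\tanh(nx)\le n\tanh x$ for $x\ge0$.

It remains to compute $r_\Sigma$. Let $z$ lie outside the spectrum of $A_c$, and put $\Psi=R(zI-A_c)^{-1}L$. By the formula of Qiu et al. (1995), $z$ is an eigenvalue of some $A\in\Sigma$ if and only if the second largest singular value of
$$\begin{bmatrix}\operatorname{Re}\Psi&-t\operatorname{Im}\Psi\\t^{-1}\operatorname{Im}\Psi&\operatorname{Re}\Psi\end{bmatrix}$$
is at least one for every $t\in(0,1]$.

The squared singular values are the roots of a characteristic polynomial that depends on $L,R$ only through $Q,D^{-1}$. Its coefficients are rational functions of $\operatorname{Re}z,\operatorname{Im}z,t$ over $\mathbb Q$, computable in polynomial time. The condition says that this polynomial has two distinct roots, or a multiple root, in $[1,\infty)$. So $r_\Sigma$ is defined by a first-order formula with a fixed number of real variables and polynomially bounded degrees. Cylindrical algebraic decomposition (Collins, 1975) computes it in polynomial time.

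To prove (b), note that Lemma 2 gives $h\theta\alpha/4\le\rho_\Sigma\le3h\theta\alpha/2$. An approximation of $\rho_\Sigma$ within $n^{1-\epsilon}$ thus yields one of $\alpha$ within $6(2m)^{1-\epsilon}$. For large $m$ this is at most $m^{1-\epsilon/2}$. Approximating the independence number within that factor is NP-hard (Zuckerman, 2007, building on Håstad, 1999). ∎

**Example 1.** The edgeless graph and the complete graph give the same trajectory, and noise bounds that differ in norm by less than $h$. In both cases $h\theta/2\le\ln r_\Sigma\le3h\theta/2$. Yet their density bounds differ by a factor of at least $m/6$.

## 4. Approximation threshold for the Mahler measure

The instances above have $M_\Sigma$ close to one. In this section, we show that on general data $M_\Sigma$ itself is hard to approximate within an exponential factor.

The second-order term of $\ln M$ is a quadratic form in $\Delta$. To obtain a gap proportional to $n$, we need a hard form on $N\times N$ matrices that can be realized with $O(N)$ states. The next lemma gives one with only fifteen terms. Below, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

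We use the following consequence of Selberg's $3/16$ theorem (see Lubotzky, 1994, Chapter 4). The Cayley graphs of $\mathrm{SL}_2(\mathbb Z/k\mathbb Z)$ with generators $\left[\begin{smallmatrix}1&\pm1\\0&1\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}1&0\\\pm1&1\end{smallmatrix}\right]$ have a spectral gap bounded below independently of $k$.

**Lemma 3.** There is an absolute constant $\gamma>0$ with the following property. Fix an integer $\Lambda\ge1$. Take a graph of maximum degree three with $m$ vertices, $m$ large, and maximum cut $\mathrm{MC}$. In polynomial time one can construct an integer $N\in[m^3,2m^3]$, rational $N\times N$ contractions $S_j$, and rationals $|a_j|\le\Lambda$, such that
$$\mathcal Q(Y)=\sum_{j=1}^{15}a_jS_jYS_j^\top$$
is a self-adjoint positive semidefinite operator, and $\mathrm{OPT}=\max_{\|Y\|\le1}\langle Y,\mathcal Q(Y)\rangle$ satisfies
$$0\le\mathrm{OPT}-\Lambda N-4m^2\,\mathrm{MC}\le\Big(\frac{100}{\gamma\Lambda}+\frac{40}m\Big)N.\tag{6}$$

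*Proof.* Assign distinct primes $p_v\in[m^2,2m^2)$ to the vertices. Index the coordinates by the disjoint union of the projective lines $\Omega_v=\mathbb P^1(\mathbb F_{p_v})$, so that $N=\sum_v(p_v+1)$. The four generators act by permutation matrices $\Pi_j$. Define
$$\mathcal T(Y)=\frac12Y+\frac18\sum_{j=1}^4\Pi_jY\Pi_j^\top.$$
This operator is self-adjoint and positive semidefinite.

The group acting is $\mathrm{SL}_2(\mathbb Z/p_1\cdots p_m\mathbb Z)=\prod_v\mathrm{SL}_2(\mathbb F_{p_v})$. It is transitive on $\Omega_u\times\Omega_v$ for $u\ne v$, and doubly transitive on each $\Omega_v$. The matrices invariant under conjugation are therefore those of the form $\operatorname{diag}(y_vI)+J$, where $J$ is constant on each block. Every irreducible representation occurs in the regular one. So the spectral gap gives $\mathcal T\le1-\gamma$ on the orthogonal complement of the invariant matrices.

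Colour the edges greedily so that they form five matchings. For the $j$-th matching, let $E_j$ exchange the first $m^2$ coordinates of $\Omega_u$ and $\Omega_v$ for each of its edges $uv$, and annihilate all other coordinates. Define
$$\mathcal L(Y)=\sum_{j=1}^5\big(E_j^2YE_j^2-E_jYE_j\big).$$
Each $E_j$ is symmetric with eigenvalues in $\{0,\pm1\}$, so $0\le\mathcal L\le10$. For $\bar Y=\operatorname{diag}(y_vI)$,
$$\langle\bar Y,\mathcal L(\bar Y)\rangle=m^2\sum_{uv\text{ an edge}}(y_u-y_v)^2.$$
By convexity, the maximum over $y\in[-1,1]^m$ is $4m^2\mathrm{MC}$, attained at a sign vector. Put $\mathcal Q=\Lambda\mathcal T+\mathcal L$. This sign vector gives the left inequality in (6).

For the right inequality, let $Y$ be a contraction, and let $Y_0=\bar Y+J$ be its orthogonal projection onto the invariant matrices. As an average of conjugates of $Y$, the matrix $Y_0$ is a contraction. It acts as $y_v$ on zero-sum vectors supported in $\Omega_v$, so $|y_v|\le1$. Thus $J$ has norm at most two and rank at most $m$.

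Put $x=\|Y-Y_0\|_F$. Then $\|Y-\bar Y\|_F\le x+2\sqrt m$ and $\|Y+\bar Y\|_F\le2\sqrt N$. Consequently,
$$\langle Y,\mathcal Q(Y)\rangle\le\Lambda(N-\gamma x^2)+4m^2\mathrm{MC}+20\sqrt N\,(x+2\sqrt m).$$
Maximizing over $x$ and using $N\ge m^3$ proves (6). ∎

For the matching algorithm, let $\mathcal X=\{j/n^2:j\in\mathbb Z,\ |j|\le n^2\}$. With $\sigma_i$ denoting singular values, define
$$V_0=\det L\,\det R\;\max_{x\in\mathcal X}\prod_{i=1}^n\Big(1+\sigma_i\big(L^{-1}(xI-A_c)R^{-1}\big)\Big).$$

**Theorem 2.** *Under Assumption 1, the following hold.*

*(a) We have $2^{-n}V_0\le M_\Sigma\le2^{n+1}V_0$. Hence $M_\Sigma$ can be approximated within $4^{n+1}$ in polynomial time.*

*(b) There is an absolute constant $c>0$ such that approximating $M_\Sigma$ within $e^{cn}$ is NP-hard.*

*Proof.* To prove (a), note that $\sigma_i(Y-\Delta)\le\sigma_i(Y)+1$ for a contraction $\Delta$. Equality holds for all $i$ when $-\Delta$ is an orthogonal polar factor of $Y$. Hence
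$$V_0=\max_{x\in\mathcal X}\max_{A\in\Sigma}|p_A(x)|,\qquad p_A(x)=\det(xI-A).$$
On $[-1,1]$ we have $|p_A|\le2^nM(A)$. Applying (3) to each linear factor gives $\max_{[-1,1]}|p_A|\ge2^{-n}M(A)$. By Markov's inequality $\max|p_A'|\le n^2\max|p_A|$, the maximum on $\mathcal X$ is at least half the maximum on $[-1,1]$. This proves the bounds. The squared singular values are eigenvalues of rational matrices, so $V_0$ is computable within a factor two in polynomial time.

To prove (b), take the operator of Lemma 3. Implied constants below depend only on $\Lambda$. Define
$$\Psi=\begin{bmatrix}0&\Psi_1\\\Psi_2&0\end{bmatrix},\qquad\Psi_1(z)=\sum_{j=1}^{15}S_jz^{-j},\qquad\Psi_2(z)=-\frac{\sum_{j=1}^{15}a_jS_j^\top z^j}{1-(z/2)^{16}}.$$
Both blocks are strictly proper. Block companion forms give a rational realization $\Psi=R_0(zI-A_c)^{-1}L_0$ of order $n=31N$. Here $A_c$ consists of $N$ copies of the companion matrices of $z^{15}$ and of $z^{16}-2^{16}$. The norms of $L_0$, $R_0$, and the resolvent on the unit circle are $O(1)$.

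For a small rational $r>0$, take the ellipsoid (1) with
$$L=r\begin{bmatrix}L_0&r^2I\end{bmatrix},\qquad R=\begin{bmatrix}R_0\\r^2I\end{bmatrix}.$$
It arises from data as shown in Section 2. It contains $A_\Delta=A_c+rL_0\Delta R_0$ for every $2N\times2N$ contraction $\Delta$, and each of its members is within $O(r^3)$ of such a matrix. Since the resolvent is bounded, (2) shows that a perturbation of this size changes $\ln M$ by $O(r^3N)$.

Expanding $\ln\det(I-r\Delta\Psi)$ gives
$$\ln M(A_\Delta)=16N\ln2-r\int\operatorname{tr}(\Delta\Psi)-\frac{r^2}2\int\operatorname{tr}\big((\Delta\Psi)^2\big)+O(r^3N).$$
On the unit circle, $\Psi_1$ has only negative powers of $z$ and $\Psi_2$ has only positive powers. The first integral therefore vanishes, and the second equals
$$2\int\operatorname{tr}(\Delta_{11}\Psi_1\Delta_{22}\Psi_2)=-2\langle\Delta_{11}^\top,\mathcal Q(\Delta_{22})\rangle.$$
The diagonal blocks of $\Delta$ range over all pairs of contractions. Since $\mathcal Q\ge0$, the Cauchy–Schwarz inequality shows that the largest value of this inner product is $\mathrm{OPT}$. Thus
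$$\ln M_\Sigma=16N\ln2+r^2\,\mathrm{OPT}+O(r^3N).$$
By (6), an approximation of $M_\Sigma$ within $e^{cn}$ determines $\mathrm{MC}$ with error at most
$$\frac m2\Big(\frac{100}{\gamma\Lambda}+\frac{40}m+O(r)+\frac{31c}{r^2}\Big).$$
For some $\epsilon_0>0$, estimating $\mathrm{MC}$ within $\epsilon_0m$ is NP-hard on graphs of maximum degree three (Berman and Karpinski, 1999). Fix $\Lambda$ large, then $r$ small, and then $c$ small. The error is then below $\epsilon_0m$ for all large $m$. ∎

In terms of data rate, $\log_2M_\Sigma$ can be estimated to about one bit per state, but not to $o(1)$ bits per state unless P = NP. Unlike those of Theorem 1, these instances use a nonzero $\Phi_{12}$, and they contain plants that one input cannot stabilize. We next show that a margin removes the exponential loss.

## 5. Constant-factor approximation for informative data

In this section, the data have margin $\zeta\ge2$ with gain $K$. With $\mathcal R(z)=(zI-A_c-BK)^{-1}$, define
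$$s=1+K\mathcal RB,\qquad q=K\mathcal RL,\qquad g=R\mathcal RB,\qquad H=R\mathcal RL.$$
Since there is one input, $s$ is a scalar, $q$ a row and $g$ a column.

By the S-lemma, there is $\beta\ge0$ such that the form
$$\|P^{1/2}((A_c+BK)x+Lw)\|^2-\|P^{1/2}x\|^2+\beta\big(\zeta\|Rx\|^2-\|w\|^2\big)$$
is negative definite on real, and hence on complex, vectors. Substituting $x=\mathcal R(z)Lw$ gives $\|H(z)\|\le\zeta^{-1/2}$ for $|z|=1$.

For $A\in\Sigma$, the matrix $A+BK$ is Schur stable, and
$$\det(zI-A)=\det(zI-A-BK)\,\big(1+K(zI-A-BK)^{-1}B\big).$$
So (2) and the resolvent identity give
$$M(A_c+L\Delta R)=\mathbb G\big(s+q\Delta(I-H\Delta)^{-1}g\big).\tag{7}$$

We relax the part of (7) that is affine in $\Delta$. Call a random real $n\times n$ matrix $Z$ *admissible* if $\mathbb EZZ^\top\le I$ and $\mathbb EZ^\top Z\le I$. Deterministic contractions are admissible. Define
$$\omega_Z(z)^2=|s(z)|^2+\mathbb E|q(z)Zg(z)|^2,\qquad V=\max_{Z\text{ admissible}}\mathbb G(\omega_Z).$$
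Both $\omega_Z^2$ and the constraints are affine in $\Gamma=\mathbb E\operatorname{vec}(Z)\operatorname{vec}(Z)^\top$, which ranges over a compact set. The function $s$ is rational and nonzero, so $\ln|s|$ is integrable. The maximum is therefore attained, by dominated convergence.

The number $V^2$ is the value of a semidefinite program (SDP). Let $\chi=\det(zI-A_c-BK)$, so that $\mathbb G(\chi)=1$. Then
$$V^2=\max\Big\{\Xi_{00}:\ \Gamma\ge0\text{ admissible},\ \ \Xi\ge0,\ \ \sum_{j,k=0}^{2n}\Xi_{jk}z^{j-k}=|\chi|^4\omega_Z^2\ \text{ on }|z|=1\Big\}.\tag{8}$$
Indeed, a feasible $\Xi$ writes $|\chi|^4\omega_Z^2$ as $\sum_i|p_i|^2$ for polynomials $p_i$. Subharmonicity gives $\Xi_{00}=\sum_i|p_i(0)|^2\le\mathbb G(\omega_Z)^2$, and the outer Fejér–Riesz factor attains equality. The two matrix variables have orders $n^2$ and $2n+1$.

The main step is that the relaxation loses only a constant.

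**Lemma 4.** There is a contraction $\Delta$ with $\mathbb G(\omega_\Delta)\ge e^{-15}V$.

*Proof.* Only second moments matter, so we may take an optimal $Z=\sum_j\nu_jB_j$ with fixed matrices $B_j$ and independent standard Gaussians $\nu_j$. Write $\omega=\omega_Z$.

Mixing $Z$ with an admissible $Z'$ with probability $t$ cannot increase $\int\ln\omega^2$. Divide the change by $t$ and let $t\downarrow0$. Monotone convergence gives
$$\int\omega_{Z'}^2/\omega^2\le1\qquad\text{for every admissible }Z'.\tag{9}$$

Wick's formula gives
$$\mathbb E(ZZ^\top)^2=\Big(\sum_jB_jB_j^\top\Big)^2+\sum_{j,k}B_jB_k^\top B_kB_j^\top+\sum_{j,k}(B_jB_k^\top)^2.$$
The first two terms are at most $I$. The third is at most the second, because $X^2+(X^\top)^2\le XX^\top+X^\top X$. Hence $\mathbb E(ZZ^\top)^2\le3I$, and likewise $\mathbb E(Z^\top Z)^2\le3I$.

Split the singular value decomposition as $Z=\sum_{k\ge0}Z_k$. Here $Z_0$ collects the singular values in $[0,1]$, and $Z_k$ those in $(2^{k-1},2^k]$. For $k\ge1$ we have $Z_kZ_k^\top\le4^{1-k}(ZZ^\top)^2$, and similarly for the transposes. So $2^{k-2}Z_k$ is admissible for every $k\ge0$. With $r_k=|qZ_kg|/\omega$, (9) yields
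$$\mathbb E\int r_k^2\le16\cdot4^{-k}.\tag{10}$$

Put $\mu=\max\{|s|/\omega,\ \max_k2^{-k}r_k\}$. Since $|s|\le\omega$,
$$\frac{|s|+|qZg|}\omega\le\mu^{1/3}\Big(1+\sum_k2^{k/3}r_k^{2/3}\Big).\tag{11}$$
By (10), the bracket has mean at most $1+16^{1/3}\sum_k2^{-k/3}<14$ under $\mathbb E\int$.

At each $z$, one of $|s|^2$, $\operatorname{Var}\operatorname{Re}(qZg)$ and $\operatorname{Var}\operatorname{Im}(qZg)$ is at least $\omega^2/3$. Also, $\mathbb E\ln|\nu_1|>-1$. So the logarithm of the left side of (11) has expectation at least $-2$. Jensen's inequality now gives
$$\mathbb E\int\ln\mu\ge-3(2+\ln14)>-14.$$

Finally, let $\Delta=\sum_k\xi_k2^{-k}Z_k$, where the $\xi_k$ are independent copies of $\xi$. This is a contraction, because the $Z_k$ are disjoint parts of one singular value decomposition. Fix $Z$ and $z$, and regard each outcome of $\Delta$ as a deterministic matrix. Apply (3) to any one $\xi_k$ with the others fixed, and use $\omega_\Delta\ge|s|$. This gives $\mathbb E_\xi\ln\omega_\Delta\ge\ln(\omega\mu/2)$. Averaging over $Z$ and $z$, we obtain $\mathbb E\ln\mathbb G(\omega_\Delta)>\ln V-15$, so some outcome has the required value. ∎

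The nonlinear terms in (7) might cancel the affine part. The following form of the two-constants theorem limits this effect.

**Lemma 5.** There is an absolute constant $c_0>0$ such that every $\varphi$ that is analytic with $|\varphi|\le1$ on $|t|\le2$ satisfies
$$\mathbb E\ln|\varphi(\xi)|\ge c_0\ln\Big(\frac34\max\{|\varphi(0)|,|\varphi'(0)|\}\Big).$$

*Proof.* The function $\psi(w)=\ln|\varphi((w+w^{-1})/2)|$ is subharmonic and nonpositive on $1\le|w|\le3$. The image of the circle $|w|=2$ is an ellipse enclosing the disc of radius $3/4$. By the maximum principle and Cauchy's estimate, some $w_0$ with $|w_0|=2$ has
$$\psi(w_0)\ge\ln\Big(\frac34\max\{|\varphi(0)|,|\varphi'(0)|\}\Big).$$
Harmonic measure of the annulus at $w_0$ dominates a fixed multiple $c_0^{-1}$ of the uniform measure on $|w|=1$. Hence $\psi(w_0)\le c_0^{-1}\int\psi=c_0^{-1}\mathbb E\ln|\varphi(\xi)|$. ∎

**Theorem 3.** *Let Assumption 1 hold, and let the single-input data have margin $\zeta\ge2$. Put $\tau=\max\{1,\sqrt{n/\zeta}\}$. There is an absolute constant $c_1>0$ such that the number $V$ given by (8) satisfies*
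$$c_1V/\tau\le M_\Sigma\le9\tau V.$$
*In particular, for data with margin $n$, the SDP determines $M_\Sigma$ and $1-\rho_\Sigma$ within absolute constant factors.*

*Proof.* For a contraction $\Delta$, define
$$\varphi_z(t)=s+tq\Delta(I-tH\Delta)^{-1}g,\qquad b_\Delta=|s|+|q\Delta g|+\frac{\|q\|\|g\|}{\sqrt n}.$$
Let $Z$ equal $\Delta$ with probability $1/2$, and otherwise have independent entries $\pm n^{-1/2}$ with uniform signs. Then $Z$ is admissible, and
$$\omega_Z^2=|s|^2+\frac12|q\Delta g|^2+\frac{\|q\|^2\|g\|^2}{2n}.$$
Thus $b_\Delta\le\sqrt5\,\omega_Z$, which gives
$$\mathbb G(b_\Delta)\le\sqrt5\,V.\tag{12}$$
For complex $|t|\le1$, the bound $\|H\|\le\zeta^{-1/2}\le2^{-1/2}$ gives
$$|\varphi_z(t)-s-tq\Delta g|\le4\tau|t|^2\,\frac{\|q\|\|g\|}{\sqrt n}.\tag{13}$$

To prove the upper bound, note that (13) gives $|\varphi_z(1)|\le4\tau b_\Delta$. Then apply (7) and (12).

To prove the lower bound, first let $\tau=1$ and take $\Delta$ from Lemma 4. By (13), $|\varphi_z(t)|\le b_\Delta$ for $|t|\le1/2$. Apply Lemma 5 to $t\mapsto\varphi_z(t/4)/b_\Delta(z)$. Since $b_\Delta\ge\omega_\Delta$, for almost every $z$ we get
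$$\mathbb E\ln|\varphi_z(\xi/4)|\ge\ln\omega_\Delta+c_0\ln\frac{\omega_\Delta}{8b_\Delta}.$$
By (7), the mean of the left side over $z$ is $\mathbb E\ln M(A_c+\xi L\Delta R/4)$, which is at most $\ln M_\Sigma$. Lemma 4 and (12) then yield
$$\ln M_\Sigma\ge\ln V-15-c_0\big(15+\ln(8\sqrt5)\big).$$

If $\tau>1$, apply this result to the subset $\Sigma_{1/\tau^2}$, which has margin $n$ with the same gain. This replaces $q$ by $q/\tau$, and so decreases $V$ by a factor of at most $\tau$.

The claim about the density follows from $1-\rho_\Sigma=2/(M_\Sigma+1)$ and $M_\Sigma\ge1$. ∎

Theorems 1 and 3 apply to the same class of data. For margin $n$, an SDP estimates $1-\rho_\Sigma$ within a constant factor, while estimating $\rho_\Sigma$ within $n^{1-\epsilon}$ is NP-hard.

## 6. Conclusion

We have determined how well the max-min bound of Zhao et al. (2022) can be approximated. Unless P = NP, the best polynomial-time factor is $n^{1-o(1)}$ for the density bound, even on informative data, and $2^{\Theta(n)}$ for the Mahler measure on general data. For single-input data with margin $n$, an SDP reduces the latter factor to a constant.

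We have not optimized the constants $c$ and $c_1$. For a fixed margin of at least two, Theorem 3 gives a factor $O(n)$, and we do not know the best one. It is also open whether the exponential hardness persists for a single trajectory with an energy bound.
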